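# Optimal convergence exponent of the semi-supervised greedy algorithm run to interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-supervised greedy algorithm of Chen, Zhou, Tang, Li and Pan (2013) fits $n$ labels by kernel sections centered at $n$ labeled and $m$ unlabeled points. It is run for at least $n$ steps, so it interpolates the labels whenever these sections can. We determine how fast such an estimator can converge when the labels are bounded and noisy, and $m$ grows regularly and at most polynomially. For every fixed continuous kernel and every $\eta>0$, each clipped interpolant from this span has expected excess error at least $\frac{n}{n+m}(\log n)^{-3-\eta}$ for infinitely many $n$. Without clipping, 3 can be replaced by 2, and a Mercer kernel shows that 2 is exact. For each $0<\theta<1$ we also construct an input distribution and a $C^\infty$ kernel, not bounded away from zero, for which the greedy iteration with $m=\lceil n^{1+\theta}\rceil$ interpolates with high probability and has error $O(n^{-\theta}\log^9n)$ over a nonparametric class. The best exponent with this many unlabeled points is therefore $\theta$.

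*Keywords:* Semi-supervised learning; Greedy algorithm; Data-dependent hypothesis space; Interpolation; Lower bound

## 1. Introduction

Semi-supervised learning tries to improve prediction from a few labeled examples by using many unlabeled ones. In kernel methods such as manifold regularization (Belkin, Niyogi, & Sindhwani, 2006), the unlabeled points enlarge the hypothesis space, and the estimator has the form

$$\sum_{i=1}^{n+m}\alpha_iK(x_i,\cdot).$$

Data-dependent spaces of this kind also make sense for nonsymmetric and indefinite kernels (Shi, Feng, & Zhou, 2011; Xiao & Zhou, 2010). Chen, Zhou, Tang, Li, and Pan (2013) proposed to search them by the orthogonal greedy algorithm, and stated rates approaching $O(n^{-1})$ with constants independent of $m$. Greedy learning is usually stopped early (Barron, Cohen, Dahmen, & DeVore, 2008), but their theorem prescribes at least $n$ steps. This raises two questions.

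- *The cost of interpolation.* After $n$ steps the noise has been fitted too. How small can the resulting error be for a given $m$?
- *The greedy selection.* The algorithm only tries to reduce its training error. Can unlabeled data lead it to a good interpolant?

In the supervised case, minimum-norm interpolation is known to generalize poorly for many standard kernels in fixed dimension (Beaglehole, Belkin, & Pandit, 2023; Buchholz, 2022; Li, Zhang, & Lin, 2024; Rakhlin & Zhai, 2019). There are extensions to estimators of nearly minimal Sobolev norm (Haas, Holzmüller, von Luxburg, & Steinwart, 2023; Karhadkar, Sietsema, Needell, & Montúfar, 2026). These results need spectral or norm information that is unavailable for a greedy interpolant with a general kernel.

In this paper we answer both questions up to logarithmic factors. The contributions are as follows.

- We prove a lower bound of order $n/(n+m)$, up to logarithms and along infinitely many $n$, for all rules that interpolate noisy labels from the data-dependent space. The kernel need only be fixed and continuous. The rule may be nonlinear and clipped.
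- For unclipped rules the bound is a series test, and a Mercer kernel shows that the test is exact.
- For a specially built smooth kernel and input distribution, the greedy iteration itself attains the bound up to logarithms. The construction uses a particular feature of the algorithm of Chen et al.: the dictionary is normalized on the labeled and unlabeled points together.

Section 2 describes the algorithm and Section 3 states the results. Section 4 proves the lower bound, Section 5 gives the two examples, and Section 6 discusses what remains open.

## 2. The semi-supervised greedy algorithm and interpolation

Let $\mathcal X\subset\mathbb R^d$ be compact. Let $\rho$ be a distribution on $\mathcal X\times[-M,M]$, with marginal $\rho_{\mathcal X}$ and regression function $f_\rho(x)=E[y|x]$. The labeled sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ and the unlabeled sample $\mathbf x=\{x_i\}_{i=n+1}^{N}$, where $N=n+m$, are drawn independently from $\rho$ and $\rho_{\mathcal X}$. We call $x_1,\dots,x_N$ the pooled sample. The error $\mathcal E(f)=E(f(x)-y)^2$ satisfies $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$, where the norm is that of $L^2_{\rho_{\mathcal X}}$.

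A kernel is a continuous function $K:\mathcal X\times\mathcal X\to\mathbb R$ that does not depend on $n$. Its sections are $K_u=K(u,\cdot)$, and

$$\mathcal H_{\mathbf z,\mathbf x}=\operatorname{span}\{K_{x_1},\dots,K_{x_N}\}.$$

The clipped version of $f$ is $\pi(f)=\max\{-M,\min\{M,f\}\}$.

**Table 2.1.** The greedy iteration.

> **Step 1.** Divide each $K_{x_i}$, $i\le N$, by its Euclidean norm on the pooled sample. Discard sections of norm zero.
>
> **Step 2.** Put $\hat f_0=0$. For $k=1,\dots,n$, let $r_i=y_i-\hat f_{k-1}(x_i)$ and select a normalized section $\phi_k$ with the largest score $|\sum_{i\le n}r_i\phi_k(x_i)|$. Let $\hat f_k$ be the least squares fit to $\mathbf z$ from $\operatorname{span}\{\phi_1,\dots,\phi_k\}$. If all scores vanish, select nothing and keep $\hat f_k=\hat f_{k-1}$.
>
> **Output.** $\pi(\hat f_n)$.

Each selected section is linearly independent of the earlier ones on the labeled points. Hence $\hat f_n$ interpolates $\mathbf z$ whenever some element of $\mathcal H_{\mathbf z,\mathbf x}$ does.

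The table differs from the printed algorithm of Chen et al. (2013) in two places. First, their selection step reads "arg min", but their analysis uses the usual maximization. Second, they return $\pi(\hat f_k)$, for some $k\ge n$, only if a test is passed, and this test forces the coefficient $\ell_1$ norm to be at most $M^2$. Such functions lie in a fixed compact subset of $C(\mathcal X)$, on which the empirical error converges uniformly to $\mathcal E\ge\mathcal E(f_\rho)$. If $\mathcal E(f_\rho)>0$, the probability of both interpolating and passing the test therefore tends to zero. We omit the test and study the function to which it is applied.

**Definition 1.** Let $m=m_n$ and $N_n=n+m_n$. A *rule* chooses, for each $n$, a function $\hat f\in\mathcal H_{\mathbf z,\mathbf x}$ measurably from the data. Let $\delta_n$ be the probability that $\hat f(x_i)\ne y_i$ for some $i\le n$. The rule is *interpolating* if $\sum_k\delta_{2^k}<\infty$. Its clipped and unclipped errors are

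$$\mathcal R_n=E\|\pi(\hat f)-f_\rho\|^2,\qquad \mathcal R_n^0=E\|\hat f-f_\rho\|^2.$$

For example, the greedy rule has $\delta_n=0$ if $K$ is strictly positive definite and $\rho_{\mathcal X}$ has no atoms.

## 3. Main results

**Definition 2.** The distribution $\rho$ is *noisy* if $\mathcal E(f_\rho)>0$. The sequence $(m_n)$ is *regular* if

$$1<\liminf_n N_{2n}/N_n\le\limsup_n N_{2n}/N_n<\infty.$$

Both $m_n=0$ and $m_n=\lceil n^a\rceil$, $a>0$, are regular.

**Theorem 1.** *Let $K$ be continuous, $\rho$ noisy and $(m_n)$ regular. Every interpolating rule satisfies*

$$\sum_{n=2,4,8,\dots}\Big(\frac{N_n}{n}\,\mathcal R_n^0\Big)^{1/2}=\infty
\qquad\text{and}\qquad
\sum_{n=2,4,8,\dots}\Big(\frac{N_n}{n}\,\mathcal R_n\log n\Big)^{1/2}=\infty. \tag{3.1}$$

*In particular, for every $\eta>0$, each of the inequalities*

$$\mathcal R_n^0\ge\frac{n}{n+m_n}(\log n)^{-2-\eta},\qquad
\mathcal R_n\ge\frac{n}{n+m_n}(\log n)^{-3-\eta}$$

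*holds for infinitely many $n$.*

Thus a rate $n^{-\theta}$, $\theta>0$, requires $m_n\ge n^{1+\theta-o(1)}$ along a subsequence. A rate close to $n^{-1}$ requires nearly $n^2$ unlabeled points.

It follows that Theorem 1 of Chen et al. (2013), read as a bound for the iterates with $k\ge n$, cannot hold independently of $m$. For the Gaussian kernel, uniform inputs on $[0,1]$ and random sign labels, it would give $\mathcal R_n=O(n^{-3/4})$ with $m=n$. The gap is in their Proposition 3, which applies a greedy approximation bound to a function whose centers need not be in the sample.

The closest earlier bounds concern $p$ features that are fixed before the sample is drawn. Interpolation then costs at least order $n/p$. Muthukumar, Vodrahalli, Subramanian, and Sahai (2020) proved this for all interpolants under tail conditions on the features, and Holzmüller (2021) proved it for ridgeless regression under a rank condition.

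These bounds do not apply to $\mathcal H_{\mathbf z,\mathbf x}$, because each labeled point contributes its own section. For instance, if $f_\rho=0$ and $\rho_{\mathcal X}$ has no atoms, the discontinuous kernel $\mathbf 1\{u=x\}$ interpolates with zero error. Theorem 1 shows that continuity alone restores the bound up to logarithms. The next result shows that the logarithms are needed.

**Theorem 2.** *Let $(\epsilon_j)_{j\ge1}$ be nonincreasing, with $(j+1)^{-2}\le\epsilon_j<1$ and $\sum_j\epsilon_j=\infty$. Let $\rho_{\mathcal X}$ be the natural measure on the middle-third Cantor set. There is a Mercer kernel with $1\le K\le2$ that has the following property. If $m_n\ge n\log^5n$, then for every rule $g$ with $|g(x_i)|\le M$ for $i\le n$, there is a rule $\hat f$ that interpolates almost surely and satisfies*

$$E\|\hat f-g\|^2\le CM^2\,\frac{n}{n+m_n}\,\epsilon_{\lfloor\log_2n\rfloor}^2,\qquad n\ge2,$$

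*where $C$ is an absolute constant.*

Taking $f_\rho=g=0$ shows that the first test in (3.1) is exact for these sequences. In particular, $\epsilon_j=1/(j+1)$ gives $\mathcal R_n^0=O\big(\frac{n}{n+m}\log^{-2}n\big)$. For constant $\epsilon_j$ the kernel is Hölder continuous, so the factor $n/(n+m)$ is also sharp under the kernel assumptions of Chen et al.

The rule in Theorem 2 is not greedy. We now turn to Table 2.1 itself.

**Definition 3.** A function on $[0,1]$ has *approximation order* $\alpha>0$, with constant $c_\alpha$, if for every $l\ge0$ its $L^2[0,1]$ distance from the step functions on the dyadic intervals of length $2^{-l}$ is at most $c_\alpha2^{-\alpha l}$.

**Theorem 3.** *Let $\alpha>0$, $\theta=2\alpha/(2\alpha+1)$ and $m_n=\lceil n^{1+\theta}\rceil$. There are a compact set $\mathcal X\subset\mathbb R$ containing $[0,1]$, a marginal $\rho_{\mathcal X}$ with density $1/2$ on $[0,1]$, and a kernel $0\le K\in C^\infty(\mathbb R^2)$ with the following property. Suppose that the labels vanish outside $[0,1]$ and that $f_\rho$ has approximation order $\alpha$ on $[0,1]$. Then the greedy iteration, with any tie-breaking, satisfies $\delta_n=O(1/n)$ and*

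$$\mathcal R_n\le Cn^{-\theta}\log^9n,\qquad n\ge2,$$

*where $C$ depends only on $\alpha$, $c_\alpha$ and $M$.*

The noise on $[0,1]$ is arbitrary, subject to $|y|\le M$. For $\alpha\le1$ the targets include the Hölder class of order $\alpha$, whose minimax rate is $n^{-\theta}$ (Stone, 1982).

Theorems 1 and 3 together determine the optimal exponent. With $\lceil n^{1+\theta}\rceil$ unlabeled points, $0<\theta<1$, the interpolating greedy algorithm can converge with exponent $\theta$. It cannot converge with a larger exponent for any continuous kernel and any noisy distribution.

## 4. Error analysis

The proof of Theorem 1 has two parts. An accurate interpolating rule forces $\mathcal H_{\mathbf z,\mathbf x}$ to contain a narrow spike at a typical labeled point. On the other hand, one continuous section cannot produce such spikes at all sample sizes. We measure spikes on an auxiliary sample, which allows us to handle clipping. Throughout, $\psi(a)=a^2/(1+a^2)$, $\psi(\infty)=1$ and $\inf\emptyset=\infty$.

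### 4.1. A consequence of continuity

Let $W_1\subset W_2\subset\cdots$ be finite-dimensional subspaces of $C(\mathcal X)$, and let $L_1<L_2<\cdots$ be positive integers. Let $u,\xi_1,\xi_2,\dots$ be independent points with a common law $\mu$. Define

$$|g|_k^2=\sum_{j\le L_k}g(\xi_j)^2,\qquad
\lambda_k(x)=\sup\{|g(x)|:g\in W_{k+1},\ |g|_k\le1\},$$

$$t_k=\inf\{|F|_k:F\in W_k+\mathbb RK_u,\ F(u)=1\}.$$

**Lemma 1.** $E\psi(\lambda_k(u))\le\dim W_{k+1}/(L_k+1)$.

**Proof.** Restrict $W_{k+1}$ to $u,\xi_1,\dots,\xi_{L_k}$, and take the orthogonal projection onto this subspace of $\mathbb R^{L_k+1}$. Its diagonal entry at $u$ is $\psi(\lambda_k(u))$. The diagonal entries are identically distributed, and their sum is at most $\dim W_{k+1}$. □

**Proposition 1.** *Almost surely, $\sum_k\{\psi(\lambda_k(u))+\psi(t_k)\}=\infty$.*

**Proof.** For $l\le k\le\infty$ put $G_{l,k}=\{x:\sum_{i=l}^k\lambda_i(x)^2\le1\}$. Let $\zeta_k=\xi_{L_k+1}$. We first show that, almost surely, the following holds for every $l$:

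$$\text{if }u\in G_{l,\infty},\text{ every neighborhood of }u\text{ contains some }\zeta_k\in G_{l,k}. \tag{4.1}$$

Fix $l$ and a ball $B$ with rational center and radius. Given $\xi_1,\dots,\xi_{L_k}$, the probability that $\zeta_k\in B\cap G_{l,k}$ is $\mu(B\cap G_{l,k})\ge\mu(B\cap G_{l,\infty})$. By the conditional Borel–Cantelli lemma, infinitely many of these events occur almost surely on $\{\mu(B\cap G_{l,\infty})>0\}$. Since $u$ is independent of $G_{l,\infty}$, the event that $u\in B\cap G_{l,\infty}$ while $\mu(B\cap G_{l,\infty})=0$ is null. There are countably many pairs $(l,B)$, so (4.1) follows.

Now take an outcome where (4.1) holds, and suppose that the series converges. From some index on, $\lambda_k(u)$ and $t_k$ are finite and square summable. Choose a minimizer $F_k=\gamma_kK_u+g_k$, with $g_k\in W_k$, in the definition of $t_k$. If $\gamma_k=0$, then $1\le\lambda_k(u)t_k$, which is false for large $k$. So we may put

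$$H_k=F_k/\gamma_k,\qquad p_k=|H_k(u)|>0.$$

Then $|H_k|_k=t_kp_k$ and $H_{k+1}-H_k\in W_{k+1}$. Since $|\cdot|_k\le|\cdot|_{k+1}$, whenever $\lambda_k(x)<\infty$ we have

$$|H_{k+1}(x)-H_k(x)|\le\lambda_k(x)(t_kp_k+t_{k+1}p_{k+1}). \tag{4.2}$$

At $x=u$ this gives, for large $k$,

$$\frac{1-\lambda_k(u)t_k}{1+\lambda_k(u)t_{k+1}}\le\frac{p_{k+1}}{p_k}\le\frac{1+\lambda_k(u)t_k}{1-\lambda_k(u)t_{k+1}}.$$

The products $\lambda_k(u)t_k$ and $\lambda_k(u)t_{k+1}$ are summable, so $p_k\to p\in(0,\infty)$.

Choose $l$ such that $u\in G_{l,\infty}$, $\sum_{k\ge l}t_k^2\le1/400$, and $p/2\le p_k\le2p$ for $k\ge l$. Suppose that $\zeta_k\in G_{l,k}$. Since $|H_{k+1}(\zeta_k)|\le|H_{k+1}|_{k+1}$, inequality (4.2) and Cauchy–Schwarz give

$$|H_l(\zeta_k)|\le2p\,t_{k+1}+2p\sum_{i=l}^k\lambda_i(\zeta_k)(t_i+t_{i+1})\le\frac{3p}{10}.$$

By (4.1) and continuity, $|H_l(u)|\le3p/10$. This contradicts $p_l\ge p/2$. □

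### 4.2. Estimate of the size of a spike

Since $\rho$ is noisy, there is $\sigma>0$ such that $\mathcal X_\sigma=\{x:\operatorname{Var}(y|x)\ge\sigma^2\}$ has positive measure. From now on $\mu=\rho_{\mathcal X}(\cdot\,|\mathcal X_\sigma)$. On $\mathcal X_\sigma$ we have $M^2-f_\rho^2\ge\sigma^2$, and hence

$$M-|f_\rho|\ge\sigma^2/(2M). \tag{4.3}$$

We use Talagrand's convex concentration inequality (Ledoux, 2001, Corollary 4.10).

**Lemma 2.** *Let $X$ be a convex $1$-Lipschitz function of independent variables with values in $[-M,M]$. Then $P(|X-\operatorname{med}X|\ge a)\le4e^{-a^2/(16M^2)}$ for all $a>0$.*

**Proposition 2.** *Let $\xi_1,\dots,\xi_L$ be independent points with law $\mu$, independent of the data. Put*

$$t=\inf\Big\{\Big(\sum_{j\le L}F(\xi_j)^2\Big)^{1/2}:F\in\mathcal H_{\mathbf z,\mathbf x},\ F(x_1)=1\Big\}.$$

*For every rule,*

$$E[\psi(t)\mid x_1\in\mathcal X_\sigma]\le C\Big(\frac1n+\delta_n+\frac Ln\min\{\mathcal R_n^0,\ \mathcal R_n\log(L+1)\}\Big),$$

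*where $C$ depends only on $M$, $\sigma$ and $\rho_{\mathcal X}(\mathcal X_\sigma)$.*

**Proof.** Let $I=\{i\le n:x_i\in\mathcal X_\sigma\}$. Let $U\subset\mathbb R^I\times\mathbb R^L$ be the restriction of $\mathcal H_{\mathbf z,\mathbf x}$ to the points $(x_i)_{i\in I}$ and $(\xi_j)_{j\le L}$. With $e_i$ the coordinate vectors, put

$$D=\sum_{i\in I}\operatorname{dist}(e_i,U)^2\le n.$$

Minimizing first over the scale of $F$ shows that

$$\psi(t)=\min_{F\in\mathcal H_{\mathbf z,\mathbf x}}\Big\{(1-F(x_1))^2+\sum_jF(\xi_j)^2\Big\}.$$

If $1\in I$, this is at most $\operatorname{dist}(e_1,U)^2$. By symmetry,

$$ED\ge n\,\rho_{\mathcal X}(\mathcal X_\sigma)\,E[\psi(t)\mid x_1\in\mathcal X_\sigma]. \tag{4.4}$$

Condition on all $x_i$ and $\xi_j$. For $S\subset\{1,\dots,L\}$, let $U_S$ be the span of $U$ and the coordinate vectors of the points $\xi_j$, $j\in S$. Define

$$X_S=\operatorname{dist}\Big(\big((y_i)_{i\in I},(f_\rho(\xi_j))_{j\le L}\big),\,U_S\Big).$$

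This is a convex $1$-Lipschitz function of the labels, which are conditionally independent. The projections onto $U$ and $U_S$ differ by a projection of rank at most $|S|$. Therefore

$$EX_S^2\ge\sigma^2\sum_{i\in I}\operatorname{dist}(e_i,U_S)^2\ge\sigma^2(D-|S|).$$

Lemma 2 gives $E(X_S-\operatorname{med}X_S)^2\le64M^2$. For $|S|\le D/2$, the median is thus at least $\sigma\sqrt{D/2}-8M$. Put $c_0=\sigma^2/(256M^2)$. If $D$ exceeds a constant $D_0=D_0(M,\sigma)$, Lemma 2 yields

$$P(X_S^2\le\sigma^2D/16)\le4e^{-c_0D}.$$

Call $S$ *small* if $|S|\le c_0D/(2\log(L+1))$. Small sets satisfy $|S|\le D/2$, and there are at most $e^{c_0D/2}$ of them. After enlarging $D_0$, with probability at least $3/4$ we have $X_S^2>\sigma^2D/16$ for all small $S$.

Suppose that this happens and that $\hat f$ interpolates. Then

$$\sum_j(\hat f-f_\rho)^2(\xi_j)\ge X_\emptyset^2>\sigma^2D/16. \tag{4.5}$$

For the clipped function, take $S=\{j:|\hat f(\xi_j)|>M\}$. If $S$ is small, the squared errors at the points outside $S$ sum to at least $X_S^2$. If $S$ is not small, we apply (4.3) at each of its points. In both cases, with $c=c(M,\sigma)>0$,

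$$\sum_j(\pi(\hat f)-f_\rho)^2(\xi_j)\ge cD/\log(L+1). \tag{4.6}$$

Outside a set of inputs of probability at most $4\delta_n$, the conditional probability of interpolation is at least $3/4$. For such inputs with $D>D_0$, (4.5) and (4.6) hold with conditional probability at least $1/2$. The unconditional expectations of their left sides are at most $L\mathcal R_n^0/\rho_{\mathcal X}(\mathcal X_\sigma)$ and $L\mathcal R_n/\rho_{\mathcal X}(\mathcal X_\sigma)$. Hence

$$ED\le D_0+4n\delta_n+CL\min\{\mathcal R_n^0,\mathcal R_n\log(L+1)\}.$$

Combining this with (4.4) proves the claim. □

### 4.3. Lower bound on the learning rates

**Proof of Theorem 1.** Suppose that one of the series in (3.1) converges, and let $a_k$ be its term at $n=2^k$. Fix $1<\kappa<\liminf N_{2n}/N_n$ and put

$$b_k=\sum_{i\ge1}(a_i+i^{-2})\kappa^{-|i-k|},\qquad L_k=\lceil N_{2^k}/b_k\rceil.$$

Then $\sum_kb_k<\infty$, $b_k\ge\max\{a_k,k^{-2}\}$ and $b_{k+1}\le\kappa b_k$. By regularity, $\log(L_k+1)=O(k)$, and $L_k$ is strictly increasing from some index on. We discard the earlier indices.

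Take independent points $x_2,x_3,\dots$ with law $\rho_{\mathcal X}$, independent of $u$ and the $\xi_j$. Let

$$W_k=\operatorname{span}\{K_{x_i}:2\le i\le N_{2^k}\}.$$

Lemma 1, applied conditionally on these spaces, gives $E\psi(\lambda_k(u))\le N_{2^{k+1}}/L_k\le Cb_k$.

The law of $t_k$ is the conditional law of $t$ given $x_1\in\mathcal X_\sigma$, with $n=2^k$ and $L=L_k$. Proposition 2 therefore gives

$$E\psi(t_k)\le C(2^{-k}+\delta_{2^k}+a_k^2/b_k)\le C(2^{-k}+\delta_{2^k}+b_k).$$

Both bounds are summable, which contradicts Proposition 1. This proves (3.1).

Replacing the rule by zero for finitely many $n$ preserves the hypotheses, so every tail of the two series diverges. The two stated inequalities follow. □

## 5. Two examples

### 5.1. A Mercer kernel attaining the series test

The kernel below is a sum over scales. When $\epsilon_j\to0$ its weights are barely summable, like the spectra that permit benign overfitting in Bartlett, Long, Lugosi, and Tsigler (2020) and Barzilai and Shamir (2024). We need the following result of Martínez, Michon, and San Martín (1994).

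**Lemma 3.** *Let $G$ be a symmetric matrix with positive entries. Suppose that $G_{il}\ge\min\{G_{ij},G_{jl}\}$ for all $i,j,l$, and that $G_{ii}>G_{il}$ for $l\ne i$. Then $G$ is invertible, and its inverse has positive diagonal entries, nonpositive off-diagonal entries and nonnegative row sums.*

**Proof of Theorem 2.** The Cantor set has $2^j$ cells of level $j$, each of measure $2^{-j}$. Let $j(u,x)$ be the last level at which $u$ and $x$ share a cell. Put

$$\tau_j=\prod_{i=1}^j(1-\epsilon_i),\qquad\tau_\infty=0,\qquad K(u,x)=2-\tau_{j(u,x)}.$$

Since $\sum_j\epsilon_j=\infty$, we have $\tau_j\to0$. Thus

$$K(u,x)=1+\sum_{j\ge1}(\tau_{j-1}-\tau_j)\mathbf 1\{j(u,x)\ge j\}$$

is a uniformly convergent sum of Mercer kernels.

The pooled points are almost surely distinct. By Lemma 3 there are $\ell_i\in\mathcal H_{\mathbf z,\mathbf x}$ with $\ell_i(x_l)=\mathbf 1\{i=l\}$ for $i,l\le N$. For a further point $x_0$, let $G$ be the kernel matrix of $x_0,\dots,x_N$. Then $\ell_i(x_0)=-(G^{-1})_{0i}/(G^{-1})_{00}$. Lemma 3 shows that $\ell_i\ge0$ and $\sum_i\ell_i\le1$.

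Let $j_i=\max_{l\ne i}j(x_i,x_l)$, attained at $l=i'$, and let $Q_i$ be the cell of level $j_i$ containing $x_i$. The function

$$F_i=(K_{x_i}-K_{x_{i'}})/\tau_{j_i}$$

equals 1 at $x_i$ and vanishes outside $Q_i$. If $j(x_i,x)$ or $j(x_{i'},x)$ equals $j_i+l$ with $l\ge1$, then $|F_i(x)|=1-\tau_{j_i+l}/\tau_{j_i}\le l\epsilon_{j_i+1}$. Hence

$$\|F_i\|^2\le\sum_{l\ge1}2^{-j_i-l}l^2\epsilon_{j_i+1}^2=6\cdot2^{-j_i}\epsilon_{j_i+1}^2.$$

Call $i\le n$ *good* if $Q_i$ contains no other labeled point, and *bad* otherwise. With $r_i=y_i-g(x_i)$, the function

$$\hat f=g+\sum_{i\text{ good}}r_iF_i+\sum_{i\text{ bad}}r_i\ell_i$$

interpolates. The good cells are disjoint and $|r_i|\le2M$, so

$$E\|\hat f-g\|^2\le8M^2n\Big(E\|F_1\|^2+E\Big[\mathbf 1\{1\text{ is bad}\}\int\ell_1\,d\rho_{\mathcal X}\Big]\Big). \tag{5.1}$$

The cells of level $j_i+1$ containing $x_i$, $i\le N$, are disjoint. By symmetry, $E2^{-j_1}\le2/N$. With $k=\lfloor\log_2n\rfloor$, we also have $P(j_1<k)\le e^{-(N-1)/n}$. Therefore

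$$E\|F_1\|^2\le12\epsilon_k^2/N+6e^{-(N-1)/n}.$$

Let $\nu$ be the number of other pooled points in $Q_1$. They all lie in the half of $Q_1$ that does not contain $x_1$. Summing over the possible levels gives $P(\nu\ge a)\le\sum_{j\ge0}2^{-a}N2^{-j}=2^{1-a}N$ for $a\ge1$.

Given $x_1$ and the unordered set of the other pooled points, the index 1 is bad with probability at most $\nu n/N$. Take $a=3\log_2N$ and use $E\int\ell_1\,d\rho_{\mathcal X}\le1/N$. The last expectation in (5.1) is then at most $(3n\log_2N+2)/N^2$.

Since $N\ge n\log^5n$ and $\epsilon_k\ge(k+1)^{-2}$, both expectations on the right of (5.1) are $O(\epsilon_k^2/N)$. □

### 5.2. A kernel for which the greedy selection is optimal

The final estimator will be a histogram plus narrow spikes. Interpolants of this shape appear in Mücke and Steinwart (2019), and Haas et al. (2023) obtain similar ones from kernels that change with $n$. Here one kernel contains a dictionary for every scale, and the normalization in Step 1 chooses among them.

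*The dictionaries.* Put

$$B=\lceil3/\theta\rceil,\qquad\beta=\frac1{4\,B!},\qquad s_j=e^{\sqrt j},\qquad\Gamma_j=e^{j^2}.$$

Let $h_j$ and $w_j$ be the largest powers of 2 not exceeding $s_j^{-(1-\theta)/(1+\theta)}$ and $j^4/s_j$, respectively. We use the levels $j\ge j_0$, where $j_0$ is so large that $w_j\le h_j$ for $j\ge j_0$ and $\sum_{j\ge j_0}1/(3s_j)\le1/4$.

At level $j$, divide $[0,1]$ into coarse intervals $Q$ of length $h_j$ and fine intervals $A$ of length $w_j$. Let $d_{A,l}(x)$ be the $l$th binary digit of $(x-\inf A)/w_j$ for $x\in A$, and zero elsewhere. The dictionary $\mathcal G_j$ consists of the functions

$$\mathbf 1_Q+\mathbf 1_A\quad(A\subset Q),\qquad\qquad\beta d_{A,l}\quad(1\le l\le j).$$

Its size is of order $s_j/j^3$. For each $g\in\mathcal G_j$, choose a smooth function $0\le\tilde g\le2$ supported in $(-1,2)$. We require $\tilde g=g$ on $[0,1]\setminus E_j$, where $E_j$ is one set of length at most $s_j^{-2}$ for the whole level.

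*The marginal.* Let $\mathcal X=[0,1]\cup\{2\}\cup\{2+1/i:i\ge1\}$, with density $1/2$ on $[0,1]$. We assign roles to the isolated points. Level $j$ receives one *switch* $o_j$ of mass $1/(3s_j)$, and each $g\in\mathcal G_j$ receives $\lceil s_j^3\rceil$ *centers*. The remaining mass is divided among the levels in proportion to $j^{-2}$, and equally among the centers of each level. Thus a center of level $j$ has mass of order $j/s_j^4$, and the centers of one $g$ have total mass of order $j/s_j$.

*The kernel.* For an isolated point $v$, let $\chi_v\ge0$ be a smooth bump that equals 1 at $v$ and vanishes on the rest of $\mathcal X$. If $v$ is a center of $g\in\mathcal G_j$, put

$$\Phi_v=\tilde g+\Gamma_j\chi_v+\Gamma_{100j}\chi_{o_j}.$$

Define

$$K(u,x)=\sum_{\text{centers }v}\omega_v\chi_v(u)\Phi_v(x),$$

where the weights $\omega_v>0$ decrease so fast that the series converges in every $C^r(\mathbb R^2)$. Step 1 cancels these weights. The algorithm therefore searches the normalized functions $\Phi_v$ for the centers $v$ in the pooled sample.

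Below, $n$ is large. Let $J$ be the first level whose switch is missing from the pooled sample. Coarse and fine intervals will be those of level $J$.

**Lemma 4.** *With probability $1-O(1/n)$, the following statements hold.*

(a) *$N/(6\log N)\le s_J\le eN$.*

(b) *Every $g\in\mathcal G_J$ has a center among the unlabeled points, and no center of level $J$ is drawn twice.*

(c) *Every center of every level $j$ with $s_j\le n^{1/5}$ is a labeled point. At least $n/4$ labeled points lie in $[0,1]$.*

(d) *No labeled point lies in $E_J$, and no fine interval contains more than $B$ labeled points. For each labeled point in $[0,1]$, some $d_{A,l}$ with $l\le J$ equals 1 there and 0 at all other labeled points.*

**Proof.** Each of the $O(\log^2N)$ switches with $s_j<N/(6\log N)$ is missed with probability at most $N^{-2}$. There are at least $2\log N$ levels with $N\le s_j\le eN$. Their switches are all drawn with probability at most $\prod_jN/(3s_j)\le N^{-2}$. This proves (a).

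The levels allowed by (a) satisfy $j\asymp\log^2N$. At such a level, a given $g$ has no unlabeled center with probability at most $e^{-cj}$. Some center is drawn twice with probability $O(N^2j/s_j^4)$. A union bound proves (b).

In (c) there are polynomially many centers, and each is missed by the labeled sample with probability at most $\exp(-cn^{1/5})$. The last assertion of (c) is a binomial tail bound.

Now condition on which sample points lie outside $[0,1]$, and on their positions. This determines $J$ and (a)–(c), and leaves the other points independent and uniform on $[0,1]$. Statement (a) gives

$$nw_J\le Cn^{-\theta}\log^9n,\qquad\frac1{nh_J}\le Cn^{-\theta},\qquad h_J^{2\alpha}\le Cn^{-\theta}\log n. \tag{5.2}$$

The first two assertions of (d) fail with probabilities at most $ns_J^{-2}$ and $n(nw_J)^B$. Given the fine interval of each point, all further digits are independent and fair. So, when the second assertion holds, the third fails with probability at most $n(1-2^{-B})^J$. All three bounds are $O(1/n)$. □

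Assume (a)–(d). Call $\Phi_v$ *free* if $v$ is a center of level $J$ among the unlabeled points. On the labeled sample, a free section agrees with its function $g\in\mathcal G_J$, extended by zero outside $[0,1]$. Write $\langle r,g\rangle=\sum_{i\le n}r_ig(x_i)$.

The pooled norm of a free section lies between $\Gamma_J$ and $(\Gamma_J^2+4N)^{1/2}<(1+1/n)\Gamma_J$. By (b), if a free section with function $g$ is selected at residual $r$, then $\langle r,g\rangle\ne0$ and

$$(1+1/n)|\langle r,g\rangle|>\max_{g'\in\mathcal G_J}|\langle r,g'\rangle|. \tag{5.3}$$

**Proposition 3.** *Under (a)–(d), $\hat f_n$ interpolates and is a combination of the selected free sections.*

**Proof.** By (b) and (d), a combination of free sections interpolates the labels. Hence so does $\hat f_n$.

Consider a level $j\ne J$ with $s_j>n^{1/5}$. Its available sections have pooled norm at least $\Gamma_{J+1}$. For $j>J$, this follows from the value at the center. For $j<J$, it follows from the value at the switch, which has been drawn, because $J\le4\log^2n<100j$.

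Suppose that no section of level $j$ has yet been selected. Then the residual vanishes at the switch and at the centers of that level. Let $r_*$ be the largest absolute residual in $[0,1]$. Every section of level $j$ has score at most $2nr_*/\Gamma_{J+1}$. By (d), some free section has score at least $\beta r_*/(2\Gamma_J)$. Since $\Gamma_{J+1}/\Gamma_J>e^{2J}>4n/\beta$, the scores at level $j$ are zero or are not maximal. By induction, level $j$ is never used.

By (c), every selected section that is not free therefore has a labeled point $v$ as its center. The label at $v$ is zero, and $\Phi_v$ is the only section that does not vanish there. Interpolation forces its coefficient to be zero. □

Call a fine interval *occupied* if it contains a labeled point.

**Proposition 4.** *Under (a)–(d), no free section belonging to an unoccupied fine interval is selected. For an occupied interval $A$, the constant 1 and the functions $d_{A,l}$ of the selected free sections are linearly independent on the labeled points of $A$.*

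**Proof.** The functions $d_{A,l}$ of an unoccupied $A$ have zero score. So do all functions supported in a coarse interval without labeled points.

Let $Q$ contain $\nu\ge1$ occupied intervals. Put $r_A=\langle r,\mathbf 1_A\rangle$ and $r_Q=\langle r,\mathbf 1_Q\rangle$. Let $\Delta$ be the maximum of $|r_Q+r_A|$ over the occupied $A\subset Q$. The average of $r_Q+r_A$ over these intervals is $(1+1/\nu)r_Q$. Hence

$$(1+1/n)|r_Q|\le\Delta,\qquad|r_A|\le2\Delta.$$

For unoccupied $A\subset Q$ we have $\langle r,\mathbf 1_Q+\mathbf 1_A\rangle=r_Q$, so (5.3) excludes this function.

We prove the second assertion by induction on the steps. Suppose that, on the labeled points of $A$, some $d_{A,l}$ equals a constant $a$ plus a combination of the free digit functions already selected. All these vectors have entries in $\{0,1\}$ and at most $B$ coordinates, so Cramer's rule gives $|a|\le B!$. The residual is orthogonal to the selected sections. Therefore

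$$|\langle r,\beta d_{A,l}\rangle|=\beta|a||r_A|\le\Delta/2,$$

and (5.3) excludes this function as well. □

**Proof of Theorem 3.** Lemma 4 and Proposition 3 give $\delta_n=O(1/n)$. The failure of (a)–(d) contributes $O(M^2/n)$ to $\mathcal R_n$, so we assume these statements.

Let $Q$ contain $n_Q$ labeled points and $\nu_Q$ occupied intervals. Let $a_A$ be the coefficient in $\hat f_n$ of the free section with function $\mathbf 1_Q+\mathbf 1_A$, or zero if none was selected. Outside $E_J$ and the occupied intervals, $\hat f_n$ takes on $Q$ the constant value

$$T_Q=\sum_{A\subset Q\text{ occupied}}a_A.$$

On an occupied interval $A$, the labels equal the constant $Y_A=T_Q+a_A$ plus a combination of the selected digit functions. By Proposition 4, $Y_A=y_i$ if $x_i$ is the only labeled point of $A$. In general, Cramer's rule gives $|Y_A|\le B!\,M$. Summing over $A$ yields

$$T_Q=\frac1{\nu_Q+1}\sum_{A\subset Q\text{ occupied}}Y_A.$$

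We compare this with the histogram value $\bar T_Q=(n_Q+1)^{-1}\sum_{i\le n,\,x_i\in Q}y_i$. Let $n'_Q$ count the labeled points of $Q$ that share their fine interval with another labeled point. Then

$$(n_Q+1)|T_Q-\bar T_Q|=\Big|(n_Q-\nu_Q)T_Q+\sum_AY_A-\sum_{i\le n,\,x_i\in Q}y_i\Big|\le Cn'_Q.$$

Since $n'_Q\le n_Q$, it follows that $(T_Q-\bar T_Q)^2\le Cn'_Q/(n_Q+1)$.

We take expectations conditionally on the points outside $[0,1]$, as in Lemma 4, and without conditioning on (d). From $E[n'_Q\mid n_Q]\le n_Q^2w_J/h_J$ we obtain

$$E\frac{n'_Q}{n_Q+1}\le nw_J.$$

Let $f_Q$ be the mean of $f_\rho$ on $Q$. Given $n_Q$, the labels in $Q$ are independent with mean $f_Q$. By (c),

$$E(\bar T_Q-f_Q)^2\le M^2E\frac1{n_Q+1}\le\frac{4M^2}{nh_J}.$$

The step function with values $f_Q$ has squared $L^2[0,1]$ distance at most $c_\alpha^2h_J^{2\alpha}$ from $f_\rho$.

It remains to count the excluded points. The occupied intervals and $E_J$ have measure at most $nw_J+s_J^{-2}$. Outside $[0,1]$ we have $f_\rho=0$, and $\hat f_n$ is nonzero only at $o_J$ and at no more than $n$ centers of level $J$. These points have total mass $O(1/n)$. On all these sets the squared error of $\pi(\hat f_n)$ is at most $4M^2$, and elsewhere clipping does not increase the error.

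The conditional expected error is therefore at most

$$C\Big(nw_J+\frac1{nh_J}+h_J^{2\alpha}+\frac1n\Big).$$

The theorem follows from (5.2). □

## 6. Conclusion and discussion

When noisy labels are interpolated from the sections of a fixed continuous kernel, the best possible rate is $n/(n+m)$ up to logarithms. For $m=\lceil n^{1+\theta}\rceil$ with $0<\theta<1$, the greedy selection can reach this rate while learning a nonparametric target. This supports the view of Chen et al. (2013) that unlabeled data help their algorithm, and it shows that the rate must depend on how many there are. Two questions remain.

1. *The exact logarithm after clipping.* The series test is exact for unclipped rules. For clipped rules, Theorems 1 and 2 differ by one factor of $\log n$, which comes from the union bound in Proposition 2.
2. *Kernels bounded away from zero.* Theorem 1 covers such kernels, and Theorem 2 shows that their hypothesis spaces can contain interpolants of the optimal order. The example in Theorem 3, however, uses noiseless auxiliary points and normalizing factors of very different sizes. We do not know whether the greedy selection can attain the exponent $\theta$ when $0<k_0\le K\le k_1$.

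## References

Barron, A. R., Cohen, A., Dahmen, W., & DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*, 36, 64–94.

Bartlett, P. L., Long, P. M., Lugosi, G., & Tsigler, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*, 117, 30063–30070.

Barzilai, D., & Shamir, O. (2024). Generalization in kernel regression under realistic assumptions. In *ICML*. arXiv:2312.15995.

Beaglehole, D., Belkin, M., & Pandit, P. (2023). On the inconsistency of kernel ridgeless regression in fixed dimensions. *SIAM Journal on Mathematics of Data Science*, 5. arXiv:2205.13525.

Belkin, M., Niyogi, P., & Sindhwani, V. (2006). Manifold regularization: a geometric framework for learning from labeled and unlabeled examples. *Journal of Machine Learning Research*, 7, 2399–2434.

Buchholz, S. (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. In *COLT*.

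Chen, H., Zhou, Y., Tang, Y. Y., Li, L., & Pan, Z. (2013). Convergence rate of the semi-supervised greedy algorithm. *Neural Networks*, 44, 44–50.

Haas, M., Holzmüller, D., von Luxburg, U., & Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. In *NeurIPS*. arXiv:2305.14077.

Holzmüller, D. (2021). On the universality of the double descent peak in ridgeless regression. In *ICLR*.

Karhadkar, K., Sietsema, A., Needell, D., & Montúfar, G. (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.

Ledoux, M. (2001). *The concentration of measure phenomenon*. American Mathematical Society.

Li, Y., Zhang, H., & Lin, Q. (2024). Kernel interpolation generalizes poorly. *Biometrika*, 111. arXiv:2303.15809.

Martínez, S., Michon, G., & San Martín, J. (1994). Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications*, 15, 98–106.

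Mücke, N., & Steinwart, I. (2019). Global minima of DNNs: the plenty pantry. arXiv:1905.10686.

Muthukumar, V., Vodrahalli, K., Subramanian, V., & Sahai, A. (2020). Harmless interpolation of noisy data in regression. *IEEE Journal on Selected Areas in Information Theory*, 1, 67–83.

Rakhlin, A., & Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *COLT*.

Shi, L., Feng, Y. L., & Zhou, D. X. (2011). Concentration estimates for learning with $\ell^1$-regularizer and data dependent hypothesis spaces. *Applied and Computational Harmonic Analysis*, 31, 286–302.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1040–1053.

Xiao, Q. W., & Zhou, D. X. (2010). Learning by nonsymmetric kernels with data dependent spaces and $\ell^1$-regularizer. *Taiwanese Journal of Mathematics*, 14, 1821–1836.
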